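# Exact Reduction of Robust Markov Decision Processes to Small Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Markov decision process (MDP) lets an adversary choose each transition distribution from an uncertainty set. For polyhedral sets this is a turn-based stochastic game with one adversary action per vertex. Even probability intervals on $n$ successors can have exponentially many vertices, and it has been open whether an exact translation into a game must pay this price. We answer the question for the standard polyhedral families by sequentializing the adversary's action into binary decisions. Interval, $\ell_\infty$, CVaR and $\ell_1$ sets need only $O(n^4\log n)$ auxiliary states, and weighted $\ell_1$ sets need $O(n^7\log n)$, for arbitrary real parameters. The translation preserves the set of processes that the adversary can induce against every history-based policy. For rational parameters it is computable in strongly polynomial time. Wasserstein balls behave differently. With integer distances up to $C$ they need only $\mathrm{poly}(n,C)$ states, but some balls on the real line require $2^{\Omega(\sqrt n)}=C^{\Omega(1)}$.

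## 1 Introduction

A robust MDP describes an agent that does not know its transition probabilities exactly [1, 2, 3]. After the agent takes action $a$ in state $s$, an adversary called *nature* picks a distribution from a set $U(s,a)$, and the next state is drawn from it.

If the sets are polytopes, nature may as well pick vertices, and the model becomes a finite turn-based stochastic game. This translation has been used for interval Markov chains [4], for interval MDPs with $\omega$-regular objectives [5], and for average rewards [6]. Its size grows with the number of vertices. For even $n$, the constraints $0\le p_i\le 2/n$ already give $\binom n{n/2}$ of them.

Efficient methods therefore avoid building the game and treat nature's choice implicitly. This has been done separately for discounted rewards [7, 8], for parity objectives [9], and for other undiscounted objectives [10]. The last two works name the size of the vertex game as the obstacle. In the other direction, games reduce to $\ell_\infty$ robust MDPs with no exponential blow-up [7]. This leaves a basic question, which is implicit in these works although we have not seen it stated as a conjecture:

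> Are the standard robust MDPs exponentially more succinct than stochastic games, or can nature's huge action space be reduced exactly at polynomial cost?

Our starting point is the action sequentialization of Majeed and Hutter [11]. They replace one choice among many actions by a sequence of binary choices, take a root of the discount factor, and aggregate the resulting states. Their aggregation merges states with similar optimal action-values. It is approximate, depends on the rewards, and need not be Markovian. We need an aggregation that is exact, Markovian and independent of the objective.

The example $0\le p_i\le2/n$ shows how this can work. Nature visits the successors in order and says "take" or "leave" at each, taking $n/2$ in total. When it takes successor $i$ after $j$ earlier takes, a coin ends the round at $i$ with probability $1/(n/2-j)$. Every taken successor is then reached with probability $2/n$. Only the pair $(i,j)$ has to be remembered, so $O(n^2)$ states suffice.

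With unequal bounds the running total can have exponentially many values, and this scheme fails. We repair it by cutting each bound into dyadic packets and deciding the packets of *all* successors from smallest to largest. The past then matters only through a carry. A Minkowski decomposition removes the dependence on numerical precision.

The result is Theorem 5.7, which replaces the exponential vertex game by a polynomial one. As a consequence, interval MDPs and turn-based stochastic games are equivalent under strongly polynomial reductions (Corollary 5.8). Theorem 6.2 shows that no such replacement of nature's move exists for general Wasserstein balls, even if cycles and real probabilities are allowed. The recently reported polynomial-time algorithm for $\ell_\infty$-contractions [12] solves discounted instances directly. It does not address our question, which asks for one small game that serves all rewards, objectives and policies.

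Several ingredients are classical. Binary splitting comes from the bounded knapsack problem [13]. Carries are used in automata for linear equations [14] and in monotone circuits for weighted thresholds [15]. We also use the polyhedral view of dynamic programming [16], Minkowski additivity within a type cone [17], and the decomposition of Frank and Tardos [18]. The lower bound combines a cut-and-paste argument in the style of Jerrum and Snir [19] with a Littlewood–Offord-type swapping argument.

Sections 2 and 3 fix the notation and the model. Section 4 shows that sequentialization preserves processes and values. Section 5 gives the construction, Section 6 the lower bounds, and Section 7 some remaining questions.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, and $\mathcal P_n$ for the set of probability vectors in $\mathbb R^n$, where $n\ge2$. Sums and scalar multiples of sets are taken pointwise. An algorithm is *strongly polynomial* if it uses a number of arithmetic operations and comparisons polynomial in the number of input entries, on numbers whose length is polynomial in the input length.

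## 3 Problem Setup

### 3.1 Robust Markov Decision Processes

A robust MDP has states $S=[n]$, a finite action set $A$, rewards $r(s,a)$, nonnegative integer priorities on states, and nonempty polytopes $U(s,a)\subseteq\mathcal P_n$. A *policy* $\pi$ maps each history $h=s_0a_0\dots s_t$ to a distribution on $A$. A strategy of nature maps each pair $(h,a)$ to a point of $U(s_t,a)$. This is the usual $(s,a)$-rectangular model.

We consider three objectives:

- the discounted reward $\mathbb E\sum_t\gamma^tr(s_t,a_t)$, with $0<\gamma<1$;
- the mean payoff $\liminf_T\frac1T\mathbb E\sum_{t<T}r(s_t,a_t)$;
- parity, the probability that the largest priority seen infinitely often is even.

The robust value $V^*(s)$ is the supremum over policies of the infimum over nature's strategies, starting from $s$.

The uncertainty sets of interest consist of all $p\in\mathcal P_n$ satisfying one of the following conditions, where $q\in\mathcal P_n$ and $\rho\ge0$.

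- **Interval:** $\underline p\le p\le\overline p$, with bounds in $[0,1]^n$. This includes $\ell_\infty$ balls and the CVaR sets $p\le q/\alpha$.
- **Weighted $\ell_1$:** $\sum_i\omega_i|p_i-q_i|\le\rho$, with $\omega_i>0$. Unit weights give the $\ell_1$ ball.
- **Wasserstein:** $q$ can be transported to $p$ at total cost at most $\rho$, where moving unit mass from $i$ to $j$ costs $\operatorname{dist}(i,j)$.

### 3.2 Sequential Choices

We want to replace a single choice from $U$ by a small process with binary decisions.

**Definition 3.1 (Selector).** A *selector* is a finite directed graph with a root and $n$ exits labelled by $[n]$. Every vertex other than an exit has two outgoing edges, possibly parallel. It is either a *choice vertex* or a *coin* with a fixed real bias. A strategy picks edges at choice vertices, and may randomize and use the whole path so far. Every strategy must reach an exit almost surely.

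The selector *realizes* $U$ if the exit distributions of its strategies form exactly the set $U$. Its *size* is the number of non-exit vertices.

Binary branching is no restriction, since a $k$-way choice or lottery can be built from $k-1$ binary ones.

In an acyclic selector, let $U_v$ be the set of exit distributions available from $v$. At exit $i$ it is $\{e_i\}$. If $v$ has successors $v'$ and $v''$, then

$$U_v=\operatorname{conv}(U_{v'}\cup U_{v''})\qquad\text{or}\qquad U_v=\beta U_{v'}+(1-\beta)U_{v''},\tag{1}$$

for a choice vertex or a coin of bias $\beta$, respectively.

## 4 Sequentialized Games and Values

Suppose that each $U(s,a)$ is realized by an acyclic selector of size at most $N_0$. We build a turn-based stochastic game as follows. At $s$, the agent moves to a vertex $(s,a)$ with reward $r(s,a)$. The play then enters the selector for $U(s,a)$, whose choice vertices belong to nature. All other rewards are zero, and all new vertices have priority zero.

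To give all rounds the same length, we attach a move counter to each selector. Exit $s'$ idles until the counter reaches $N_0$, where it is identified with the state $s'$. Each round then takes $d=N_0+2$ moves, and the game has $O(n|A|(N_0+1)(N_0+n))$ vertices. A policy of the robust MDP acts in this game by ignoring the auxiliary vertices.

**Proposition 4.1 (Same processes).** *Fix an initial state and a policy $\pi$. Nature can induce exactly the same laws of $s_0a_0s_1a_1\dots$ in the robust MDP and in the sequentialized game.*

*Proof.* Whenever nature picks $p\in U(s,a)$ in the robust MDP, it can use a selector strategy with exit distribution $p$ in the game. This gives one inclusion.

Conversely, fix a strategy of nature in the game and a pair $(h,a)$ of positive probability, where $h$ ends in $s$. Conditioned on any game path that produces $(h,a)$ and has just entered the selector, the law of the next state belongs to $U(s,a)$. Conditioned on $(h,a)$ alone, it is an average of such laws, so it also belongs to $U(s,a)$. Let nature pick this average in the robust MDP. The two processes then have the same one-step conditional laws, and hence the same law. ∎

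This proposition does not depend on the objective. For our three objectives it also gives ordinary games of the same type.

**Theorem 4.2 (Same values).** *At a state $s$, the sequentialized game has value $V^*(s)$ for parity, $V^*(s)/d$ for mean payoff, and $\lambda V^*(s)$ for discount factor $\lambda=\gamma^{1/d}$. In each case, an optimal positional strategy of the agent is an optimal robust policy.*

*Proof.* The reward of round $t$ is collected at time $dt+1$. The new priorities do not affect the largest recurring priority. By Proposition 4.1, the worst-case payoff of each policy $\pi$ is therefore scaled by the stated factor.

In the game the agent could also use the auxiliary history. However, it has an optimal positional strategy for each of these objectives [20, 21, 22], and a positional strategy is a policy of the robust MDP. ∎

The irrational root can be avoided. Put $\lambda=1-(1-\gamma)/d$, so that $\lambda^d\ge\gamma$. After $(s,a)$, continue with probability $\gamma/\lambda^d$ and otherwise move to an absorbing vertex with reward zero. Round $t$ again has weight $\lambda\gamma^t$.

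## 5 Carry Aggregation

It remains to find small selectors. Vertex enumeration gives size $O(nV)$ for a polytope with $V$ vertices. We now obtain bounds polynomial in $n$.

It is convenient to add up probability mass along paths first and to introduce coins afterwards. A *program* is a directed acyclic graph with a source and a sink, in which each edge is labelled by a nonnegative multiple of a unit vector of $\mathbb R^n$. Its *hull* is the convex hull of the label sums of its source–sink paths. Joining programs in series adds their hulls. Joining them in parallel gives the convex hull of the union.

**Lemma 5.1 (From paths to coins).** *If a program with $E$ edges has a nonempty hull $U\subseteq\mathcal P_n$, then an acyclic selector of size at most $2E$ realizes $U$.*

*Proof.* Delete all vertices that lie on no source–sink path. Every source–sink path has total mass one. Hence all paths from a vertex $v$ to the sink have the same mass $M(v)$, as we see by prefixing them with one fixed path to $v$.

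At each $v$ with $M(v)>0$, let nature choose an outgoing edge through binary choices. Replace an edge $v\to v'$ with label $ye_j$ by a coin. The coin exits at $j$ with probability $y/M(v)$ and moves to $v'$ with probability $M(v')/M(v)$. These probabilities sum to one. If $M(v')=0$, both edges of the coin lead to $j$.

By (1) and backward induction, $M(v)U_v$ is the convex hull of the label sums from $v$ to the sink. At the source, $M=1$. ∎

All our uncertainty sets come from one kind of polytope.

**Definition 5.2 (Allocation).** There are $m$ items. Item $i$ has its own nonempty set $O_i$ of options, and there are $N$ options in total. Option $o$ has a *cost* $c_o\in\{0,\dots,C\}$, where $C\ge1$. It also has a *yield* $y_o$, which is a nonnegative multiple of a unit vector of $\mathbb R^n$. For supplies $u\in\mathbb R^m_{\ge0}$ and a budget $b$, put $w=(u,b)$ and

$$X(w)=\Big\{x\ge0:\ \sum_{o\in O_i}x_o=u_i\ \text{ for all } i,\quad\sum_oc_ox_o=b\Big\},\qquad Y(x)=\sum_ox_oy_o .$$

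We need the form of a vertex $x$ of $X(w)$. The constraint columns on its support are linearly independent. If $m'$ items have positive supply, the support thus has at most $m'+1$ elements, and it contains an option of each of these items. This leaves two cases.

In the first case, each item $i$ puts its whole supply on one option $o_i$, and

$$b-\sum_ic_{o_i}u_i=0.\tag{2}$$

In the second case, every item but one does so, and the remaining item $j$ is split between two options $o,o'$. Their columns differ, so we may assume $D=c_{o'}-c_o\in[C]$. Then

$$Dx_{o'}=b-c_ou_j-\sum_{i\ne j}c_{o_i}u_i,\qquad Dx_o=c_{o'}u_j+\sum_{i\ne j}c_{o_i}u_i-b.\tag{3}$$

The next lemma sequentializes the choice of a vertex when the data are integers.

**Lemma 5.3 (Carry program).** *Let $w$ be integral, let $X(w)\neq\emptyset$, and let $L\ge1$ be an integer with $Cu_i<2^L$ for all $i$. Then $Y(X(w))$ is the hull of a program with $O(mNC^2L)$ edges.*

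*Proof.* The case $u=0$ is trivial. Otherwise we build one program for each $D\in[C]$ and join them in parallel.

*Packets.* Write $Du_i=(2^k-1)+f$ with $0\le f<2^k$. Cut $Du_i$ into the packets $1,2,\dots,2^{k-1}$ and the powers of two in the binary expansion of $f$. There are at most $2L$ packets, and each size occurs at most twice.

Every integer $z\in[0,Du_i]$ is the sum of a subset of these packets. If $z<2^k$, use the first group. Otherwise use the whole second group and represent $z-f$ in the first.

*States.* Sort the packets of all items by size, $\kappa_1\le\dots\le\kappa_T$. The program assigns an option to each packet in this order. Its state $(t,z)$ records the cost $z$ of the first $t$ packets. The source is $(0,0)$, and the only state with $t=T$ is the sink $(T,Db)$. For $0<t<T$ we keep only the states with

$$z\equiv Db\pmod{\kappa_{t+1}}.\tag{4}$$

For each option $o$ of the item that owns packet $t$, there is an edge from $(t-1,z)$ to $(t,z+c_o\kappa_t)$, provided both states are kept. Its label is $(\kappa_t/D)y_o$.

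*Size.* Each packet size occurs at most $2m$ times, so $0\le z<4mC\kappa_{t+1}$. By (4), each layer has at most $4mC$ states. The program for $D$ therefore has at most $4mC\cdot2LN$ edges.

*Hull.* Given a source–sink path, let $Dx_o$ be the total size of the packets assigned to $o$. Then $x\in X(w)$, and the label sum is $Y(x)$.

Conversely, let $x$ be a vertex of $X(w)$. Take $D=1$ in case (2), and take $D$ from (3) otherwise. Then $Dx$ is integral. No item uses more than two options, so the subset-sum property gives an assignment of packets that produces $Dx$. Its total cost is $Db$. All packets after the $t$-th are multiples of $\kappa_{t+1}$, so its partial costs satisfy (4). The assignment is thus a source–sink path. ∎

To handle real data, we decompose them into short integer vectors. Say that $w'$ *conforms* to $w$ if

$$a\cdot w\ge0\ \Longrightarrow\ a\cdot w'\ge0\qquad\text{for all }a\in\{-C,\dots,C\}^{m+1}.$$

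Applying this to $\pm a$ shows that $a\cdot w=0$ implies $a\cdot w'=0$.

**Lemma 5.4 (Additivity).** *Let $X(w)\ne\emptyset$ and $w=\sum_k\alpha_kw^k$, where each $\alpha_k>0$ and each $w^k$ conforms to $w$. Then every $X(w^k)$ is nonempty, and $X(w)=\sum_k\alpha_kX(w^k)$.*

*Proof.* The inclusion $\supseteq$ follows from linearity of the constraints.

Let $x$ be a vertex of $X(w)$. With its choice of options held fixed, the formulas $x_{o_i}=u_i$ and, if an item is split, (3) define a linear map $\Lambda$ with $\Lambda(w)=x$. For another vector $w'=(u',b')$, we have $\Lambda(w')\in X(w')$ provided that $u'\ge0$ and, according to the case, (2) holds at $w'$ or both right-hand sides of (3) are nonnegative at $w'$.

These conditions have integer coefficients bounded by $C$ and hold at $w$. So they hold at every $w^k$. Hence $x=\sum_k\alpha_k\Lambda(w^k)$ belongs to $\sum_k\alpha_kX(w^k)$, which is convex. ∎

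**Lemma 5.5 (Short summands).** *Every nonzero $w\in\mathbb R^{m+1}$ is a positive combination of at most $m+1$ conforming integer vectors with entries of absolute value at most $m!\,C^m$. For rational $w$, such a decomposition with entries of bit length $\mathrm{poly}(m,\log C)$ can be found with $\mathrm{poly}(m,\log C)$ arithmetic operations on numbers of polynomial length.*

*Proof.* The conforming vectors form a polyhedral cone containing $w$. The cone is pointed, because for each $i$ one of $\pm e_i$ is among its constraints. Each extreme ray solves $m$ independent equations with coefficients bounded by $C$. It is therefore spanned by a vector of signed $m\times m$ minors, each bounded by $m!\,C^m$. Carathéodory's theorem gives the first claim.

For the second claim we use the decomposition algorithm of Frank and Tardos [18, Section 3]. Given rational $w$ and an integer $K\ge2$, it finds nonzero integer vectors $v_1,\dots,v_k$, with $k\le m+1$, and numbers $\beta_i>0$ such that

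$$w=\sum_i\beta_iv_i,\qquad\beta_i\|v_i\|_\infty\le\beta_{i-1}/K\quad(i\ge2).\tag{5}$$

The bit length of the $v_i$ and the number of operations are polynomial in $m$ and $\log K$, and all intermediate numbers have polynomial length. We take $K=(m+1)C+2$.

Define

$$\eta_1=1,\qquad\eta_i=\frac{\eta_{i-1}}{K\|v_i\|_\infty},\qquad w^j=\sum_{i\le j}\eta_iv_i .$$

By (5), the ratios $\zeta_i=\beta_i/\eta_i$ are nonincreasing. With $\zeta_{k+1}=0$ we obtain the nonnegative combination $w=\sum_j(\zeta_j-\zeta_{j+1})w^j$. Each $w^j/\eta_j$ is an integer vector of the required length.

It remains to check conformity. Let $a\in\{-C,\dots,C\}^{m+1}$. If all $a\cdot v_i$ vanish, so do all $a\cdot w^j$. Otherwise let $i$ be the first index with $a\cdot v_i\neq0$. By (5),

$$\sum_{l>i}\beta_l|a\cdot v_l|\le\frac{(m+1)C}{K-1}\,\beta_i<\beta_i|a\cdot v_i| .$$

So $a\cdot w$ has the sign of $a\cdot v_i$. The same estimate with $\eta$ in place of $\beta$ shows that $a\cdot w^j$ has this sign for $j\ge i$. For $j<i$ it is zero. ∎

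**Proposition 5.6 (Real allocations).** *For every real $w$ with $X(w)\neq\emptyset$, the set $Y(X(w))$ is the hull of a program with $O(m^3NC^2\log(2mC))$ edges.*

*Proof.* The case $w=0$ is trivial. Otherwise decompose $w=\sum_k\alpha_kw^k$ by Lemma 5.5. Apply Lemma 5.3 to each $w^k$, with $L=O(m\log(2mC))$. Multiply the labels of the $k$-th program by $\alpha_k$ and join the programs in series. By Lemma 5.4 the hull is $Y(X(w))$. ∎

We can now state the main result.

**Theorem 5.7 (Binarized nature).** *Every nonempty uncertainty set in the table is realized by an acyclic selector of the stated size. The parameters $\underline p,\overline p,q,\omega,\rho$ may be arbitrary reals in their ranges.*

| Uncertainty set | Size |
|---|---|
| Interval, $\ell_\infty$, CVaR | $O(n^4\log n)$ |
| $\ell_1$ | $O(n^4\log n)$ |
| Weighted $\ell_1$ | $O(n^7\log n)$ |
| Wasserstein, integer distances at most $C$ | $O(n^5C^2\log(nC))$ |

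*For rational parameters in the first three rows, a selector of size $\mathrm{poly}(n)$ is computable in strongly polynomial time. In the last row, the size and the number of operations are $\mathrm{poly}(n,C)$.*

*Proof.* We express each set through allocations and apply Proposition 5.6 and Lemma 5.1. The algorithmic claims follow by using the second part of Lemma 5.5.

A *take/leave item for $i$* has one option with cost $1$ and yield $e_i$, and one with cost $0$ and yield $0$. A *slack item* has supply $b$, two options of costs $0$ and $1$, and zero yields. It turns the budget equation for the other items into an upper bound.

*Intervals.* For each $i$, use a take/leave item with supply $\overline p_i-\underline p_i$. Add an item with supply $\underline p_i$ and a single option of cost $0$ and yield $e_i$. Set $b=1-\sum_i\underline p_i$. Here $C=1$ and $m,N=O(n)$.

*$\ell_1$ balls.* Let $\delta=\min(\rho/2,1)$. The ball equals

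$$\Big\{y+z:\ 0\le y\le q,\ \sum_iy_i=1-\delta,\ z\in\delta\mathcal P_n\Big\}.$$

Indeed, each such point is within distance $2\delta$ of $q$. Conversely, a point $p$ of the ball satisfies $\sum_i\min(p_i,q_i)\ge1-\delta$, so we can choose $y\le\min(p,q)$. Use take/leave items with supplies $q_i$ and budget $1-\delta$. Add one item with supply $\delta$ and $n$ options of cost $0$ and yields $e_1,\dots,e_n$. Again $C=1$ and $m,N=O(n)$.

*Wasserstein balls.* Item $i$ has supply $q_i$ and, for each $j$, an option with cost $\operatorname{dist}(i,j)$ and yield $e_j$. Set $b=\rho$ and add a slack item. Here $m=n+1$ and $N=n^2+2$.

*Weighted $\ell_1$ balls.* Let moving unit mass from $i$ to $j\ne i$ cost $\omega_i+\omega_j$, and let staying be free. For $j,j',l\in[n]$, restrict the mass $q_i$ to the destinations

$$\{i,j\}\ \text{ if } i<l,\qquad\{j,j'\}\ \text{ if } i=l,\qquad\{i,j'\}\ \text{ if } i>l .$$

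Let $U_{jj'l}$ be the set of distributions obtainable in this way at cost at most $\rho$. By the triangle inequality, it lies inside the ball.

We claim that these sets contain every vertex $p$ of the ball. Call $i$ a *receiver* if $p_i>q_i$ and a *partial donor* if $0<p_i<q_i$. The weighted distance is locally affine in these coordinates. If there were three of them, we could perturb $p$ in two opposite directions while preserving its total mass and its distance from $q$. So there are at most two.

If there is no receiver other than some $j$, then $p\in U_{jjj}$. If there are two receivers $j,j'$, every coordinate that loses mass loses all of it. Scan those coordinates in increasing order, and send their mass to $j$ until it has received $p_j-q_j$. Send the rest to $j'$, and let $l$ be the coordinate at which the switch occurs. Then $p\in U_{jj'l}$. In both cases the transport cost equals $\sum_i\omega_i|p_i-q_i|$. This proves the claim.

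Each $U_{jj'l}$ comes from an allocation with $C=1$ and $m,N=O(n)$. Let the destinations of $q_i$ be $k_i$ and $k_i'$, possibly equal, with unit costs $f_i$ and $f_i+g_i$, where $g_i\ge0$.

- If $g_i>0$, use supply $g_iq_i$ and options of costs $0$ and $1$, with yields $e_{k_i}/g_i$ and $e_{k_i'}/g_i$.
- If $g_i=0$, use supply $q_i$ and two options of cost $0$, with yields $e_{k_i}$ and $e_{k_i'}$.

Set $b=\rho-\sum_if_iq_i$. If $b<0$ the set is empty and we omit it. Otherwise we add a slack item. Joining the at most $n^3$ programs in parallel gives the ball. ∎

For ordinary inputs the selectors are smaller. If the interval bounds have common denominator $Q$, then Lemma 5.3 applies directly after scaling and gives size $O(n^2\log(2Q))$.

**Corollary 5.8 (Equivalence).** *For each of the three objectives, computing values and optimal policies of interval MDPs is equivalent, under strongly polynomial reductions, to computing values and optimal agent strategies of turn-based stochastic games. The discount factor is part of the input. The reduction to games also holds for $\ell_1$ and weighted $\ell_1$ sets.*

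*Proof.* One direction follows from Theorems 4.2 and 5.7, with the rational choice of $\lambda$.

For the other, take a game with rewards and priorities on its vertices. Agent moves and random moves are described by one-point intervals. A vertex of nature becomes a state with intervals $[0,1]$ on its successors and $[0,0]$ elsewhere. ∎

In particular, an interval Markov chain is exactly an ordinary MDP of polynomial size, observed once per round.

Algorithms for games now transfer without further analysis. For example, discounted, mean-payoff and parity stochastic games are polynomial-time equivalent [23]. With the contraction algorithm described in the preprint [12, Theorem 4.1], Corollary 5.8 therefore gives exact polynomial-time solutions of parity objectives for these uncertainty sets. The iteration bound in [9], which covers more general sets, is exponential. None of our theorems depends on [12].

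## 6 Limits of Sequentialization

Arbitrary real weights caused no difficulty for $\ell_1$ balls, so one might expect the factor $C^2$ for Wasserstein balls to be an artifact. We show that a polynomial dependence on $C$ is necessary.

Call a vector in $\mathbb R^k$ *flat* if more than $2k/3$ of its entries share one value, its *majority value*. We first need an anti-concentration estimate.

**Lemma 6.1 (Few permutations on a hyperplane).** *Let $k\ge10$, let $\mu\in\mathbb R^k$ not be flat, and let $\sigma$ be a uniform permutation of $[k]$. For every real $t$,*

$$\Pr\Big[\sum_i\mu_i4^{\sigma(i)}=t\Big]\le(3/4)^{\lfloor k/10\rfloor}.$$

*Proof.* Put $\ell=\lfloor k/10\rfloor$. Greedily choose disjoint index pairs $(a_s,b_s)$, $s\in[\ell]$, with $d_s=|\mu_{a_s}-\mu_{b_s}|>0$. This is possible because more than $2k/3$ indices remain at every step.

Reveal the unordered pairs $\{\sigma(a_s),\sigma(b_s)\}=\{J_s,J_s'\}$ one at a time, with $J_s>J_s'$. Then reveal $\sigma$ on all other indices. The orientations of the pairs remain independent and fair. Reversing pair $s$ changes the sum by $\pm y_s$, where

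$$y_s=d_s(4^{J_s}-4^{J_s'})\in\big[\tfrac34d_s4^{J_s},\ d_s4^{J_s}\big).$$

Call $s$ *fresh* if $y_s/y_{s'}\notin(1/2,2)$ for all $s'<s$, and let $F$ be the number of fresh indices. The fresh numbers $y_s$ differ pairwise by factors of at least two, so their subset sums are distinct. Given everything revealed, the probability of hitting $t$ is thus at most $2^{-F}$.

If $s$ is not fresh, then $d_s4^{J_s}\in(y_{s'}/2,\ 8y_{s'}/3)$ for some $s'<s$. Each such interval admits at most two values of $J_s$. Given the earlier pairs, any fixed value belongs to pair $s$ with probability at most $2/(k-2\ell)$. So $s$ fails to be fresh with conditional probability at most $4\ell/(k-2\ell)\le1/2$. It follows that $\mathbb E\,2^{-F}\le(3/4)^\ell$. ∎

**Theorem 6.2 (Wasserstein balls need large selectors).** *For every $k\ge10$ there is a Wasserstein ball on $n=k(k+1)$ integer points of the line, with distances below $C=k4^{k+1}$, such that every selector realizing it has size at least $(4/3)^{\lfloor k/10\rfloor}$. This includes selectors with cycles and arbitrary real biases.*

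*Proof.* Let $\theta_0=0$ and $\theta_j=4^j$ for $j\in[k]$. For $i\in[k]$ and $0\le j\le k$, place the point $(i,j)$ at $i4^{k+1}+\theta_j$. The points with the same $i$ form a *cluster*. Let $U$ be the ball of radius $\rho=\frac1k\sum_j\theta_j$ around the uniform distribution on the points $(i,0)$. Define the linear maps

$$\mu_i(p)=\sum_jp_{i,j},\qquad g(p)=\sum_{i,j}\theta_jp_{i,j}.$$

The distance from $(i,0)$ to $(i',j)$ is at least $\theta_j$, with equality only when $i=i'$. Hence every $p\in U$ satisfies

$$g(p)\le\rho,\qquad\text{and}\qquad g(p)=\rho\ \Longrightarrow\ \mu(p)=(1/k,\dots,1/k).\tag{6}$$

For a permutation $\sigma$ of $[k]$, let $p^\sigma$ be uniform on the points $(i,\sigma(i))$. Then $p^\sigma\in U$ and $g(p^\sigma)=\rho$.

Take a selector realizing $U$, and for each $\sigma$ fix a strategy with exit distribution $p^\sigma$. Call a finite path $h$ from the root *$\sigma$-live* if it has positive probability under this strategy. Let $p^{\sigma,h}$ be the exit distribution conditioned on $h$. It is supported on the points $(i,\sigma(i))$, so

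$$\sum_i\mu_i(p^{\sigma,h})\,4^{\sigma(i)}=g(p^{\sigma,h}).\tag{7}$$

*Step 1: the last vertex of $h$ determines $\mu(p^{\sigma,h})$ and $g(p^{\sigma,h})$.* Suppose that a $\sigma$-live path $h$ and a $\sigma'$-live path $h'$ end at the same vertex. Write $p=p^{\sigma,h}$ and $p'=p^{\sigma',h'}$. Modify the strategy for $\sigma$ so that, after $h$, it continues as the strategy for $\sigma'$ does after $h'$. The new exit distribution is

$$p^\sigma+\Pr(h)\,(p'-p)\in U .$$

By (6), $g(p')\le g(p)$. Symmetry gives equality. The second part of (6) then gives $\mu(p')=\mu(p)$. We denote the common values at a vertex $v$ by $\mu^v$ and $g^v$.

*Step 2: for each $\sigma$, some $\sigma$-live path ends at a vertex $v$ where $\mu^v$ is not flat.* Suppose otherwise, and run the strategy for $\sigma$. The vector $\mu^v$ at the current vertex is the conditional expectation of the vector at the next one. At most three vectors occur in this identity. All are flat, so there is a coordinate at which each takes its majority value.

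The majority value is therefore a martingale with values in $[0,1]$. It starts at $1/k$. At an exit $\mu^v$ is a unit vector, whose majority value is $0$. An exit is reached almost surely, which contradicts bounded convergence.

*Step 3: counting.* By (7) and Step 2, every permutation satisfies $\sum_i\mu^v_i4^{\sigma(i)}=g^v$ for some non-exit vertex $v$ with $\mu^v$ not flat. By Lemma 6.1, one vertex accounts for at most a $(3/4)^{\lfloor k/10\rfloor}$ fraction of all permutations. ∎

A selector gives all auxiliary decisions to nature. One could relax this by also allowing vertices controlled by the agent, and by asking only that values be preserved. Say that such a *two-player selector* *evaluates* $U$ if, for every payoff vector $v$ on the exits, its value is $\min_{p\in U}p\cdot v$. For general polytopes given by inequalities, this relaxation does not help either.

**Proposition 6.3 (General polytopes).** *Let $U$ consist of the distributions on $[k]^2$ whose row and column sums all equal $1/k$. Every two-player selector evaluating $U$ has size $2^{k^{\Omega(1)}}$.*

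*Proof.* Given a bipartite graph on $k+k$ vertices, put payoff $0$ on its edges and payoff $1$ on its non-edges. By Birkhoff's theorem, the value is zero exactly when the graph has a perfect matching.

Remove coin edges of probability zero. The value is zero exactly when nature can avoid all exits of payoff $1$, whatever the agent and the coins do. For a selector of size $N$, this safety condition is computed by $N$ rounds of the following iteration. Exits hold the edge indicators, and all other vertices start at $1$. Nature's vertices take the OR of their successors, and the remaining vertices take the AND.

This gives a monotone circuit of size $O(N^2)$ for bipartite perfect matching. Every such circuit has size $2^{k^{\Omega(1)}}$ [24]. ∎

## 7 Conclusion & Outlook

Interval, $\ell_\infty$, CVaR, $\ell_1$ and weighted $\ell_1$ robust MDPs are at most polynomially more succinct than turn-based stochastic games. Sequentializing nature's action and remembering only a carry removes the exponential vertex enumeration exactly, whatever the precision of the parameters. For Wasserstein balls with integer distances, a polynomial dependence on the diameter is both sufficient and necessary for selectors.

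Three questions remain. First, we have not optimized the exponents, and the least selector size for intervals is unknown. Second, Theorem 6.2 does not cover two-player selectors, and Proposition 6.3 does not cover Wasserstein balls, so auxiliary moves of the agent might still help there. Third, our results concern $(s,a)$-rectangular polytopes. For curved sets, such as Kullback–Leibler balls, it would be interesting to know when accuracy $\varepsilon$ can be achieved with $\mathrm{poly}(n,\log(1/\varepsilon))$ states.

## References

[1] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research* 30, 2005.

[2] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 2005.

[3] R. Givan, S. Leach and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[4] K. Sen, M. Viswanathan and G. Agha. Model-checking Markov chains in the presence of uncertainties. *TACAS*, 2006.

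[5] M. Weininger, T. Meggendorfer and J. Křetínský. Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes. *CDC*, 2019.

[6] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. *IJCAI*, 2024. arXiv:2312.13912.

[7] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

[8] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

[9] A. Asadi, K. Chatterjee, E. K. Goharshady, M. Karrabi, A. Montaseri and A. Shafiee. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968, 2026.

[10] Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599, 2026.

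[11] S. J. Majeed and M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. *AAAI*, 2021.

[12] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[13] S. Martello and P. Toth. *Knapsack Problems: Algorithms and Computer Implementations*. Wiley, 1990.

[14] A. Boudet and H. Comon. Diophantine equations, Presburger arithmetic and finite automata. *CAAP*, 1996.

[15] A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97, 2006.

[16] R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38, 1990.

[17] P. McMullen. Representations of polytopes and polyhedral sets. *Geometriae Dedicata* 2, 1973.

[18] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

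[19] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[20] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1953.

[21] T. M. Liggett and S. A. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review* 11, 1969.

[22] K. Chatterjee, M. Jurdziński and T. A. Henzinger. Quantitative stochastic parity games. *SODA*, 2004.

[23] D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. *ISAAC*, 2009.

[24] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
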